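\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\renewcommand{\thealg}{\Alph{alg}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathcal E}
\newcommand{\id}{\mathrm{id}}

\title{The price of a true gradient in Automatic Adjoint Differentiation for least-squares functions of expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a Monte-Carlo estimator of the gradient of $G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2$ conservative if it is the exact gradient of a $C^1$ function of the simulated outputs. The one-pass estimators of Brito, Goloubentsev and Goncharov are not conservative. Assuming finite second moments, we construct an unbiased conservative estimator that uses the same $N$ forward and $N$ reverse sweeps, and whose variance exceeds the unbiased minimum by $O(N^{-4/3})$. For fixed $m\ge2$, black-box sweeps and a bounded number of tapes, we prove that no conservative algorithm with a fixed schedule improves this order in the worst case. If $a$ paths may be replayed, with $a$ at most a small multiple of $N$, the optimal order is $1/(a^2+N^{4/3})$. If the replayed paths are chosen during the run, $a\ge2$ of them on average, it is $1/(aN+N^{3/2})$, up to a logarithmic factor when $a<\sqrt N$.
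\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Automatic Adjoint Differentiation (AAD) is a standard tool for calibrating stochastic models by simulation. Let $y(x,w)\in\R^m$ be the output of a simulation with parameters $x\in\R^n$ along a random path $w$. The function to be minimized is
\[
G(x)=\frac12\sum_{i=1}^m(Ey_i-C_i)^2 .
\]
For independent identically distributed paths $w_1,\dots,w_N$ put $Y_j=y(x,w_j)-C$ and $J_j=\partial Y_j/\partial x$. The forward algorithm $F$ returns $Y_j$ and records a tape. Given this tape and a \emph{seed} $\lambda\in\R^m$, the reverse algorithm $R$ returns $J_j^T\lambda$. By a \emph{model} we mean a law of $(Y,J)$, at the current $x$, with finite second moments. We assume as usual that $\nabla G=(EJ)^TEY$.

The natural seed $EY$ is not available when a tape is recorded. Goloubentsev and Lakshtanov \cite{GL}, following Fries \cite{Fries}, therefore run every path forward twice, at the cost $N(2\Cost(F)+\Cost(R))$. Gradient caching \cite{Gao} does the same in machine learning. Brito, Goloubentsev and Goncharov \cite[Algorithms 2 and 3]{BGG} lower the cost to $N(\Cost(F)+\Cost(R))$ by seeding path $j$ with $Y_{j-1}$, or with the mean of $Y_1,\dots,Y_{j-1}$.

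This saving gives up a useful property. With the paths frozen, the two-pass output is the gradient of a function of $x$, which is what a line-search method such as L-BFGS assumes. The one-pass outputs need not be gradients of anything: if $m=1$, $Y_1=x_1$, $Y_2=x_2$ and the other $Y_j$ vanish, both equal $(0,x_1)/(N-1)$. This may be one reason why they needed more paths in the L-BFGS calibrations of \cite[Section 4]{BGG}.

We call an algorithm \emph{conservative} if there is a $C^1$ function $\Psi$ such that, for all inputs, its output is\footnote{This form is forced if the algorithm returns a value that is $C^1$ in the $(Y_j,J_j)$, together with the exact gradient of that value, for every smooth program. If the value depended on some $J_j$, its gradient would involve second derivatives of $y$, which no sweep reveals.}
\begin{equation}\label{cons}
T=\sum_{j=1}^NJ_j^T\,\nabla_j\Psi(Y_1,\dots,Y_N)=\nabla_x\,\Psi(Y_1,\dots,Y_N).
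\end{equation}
Here $\nabla_j$ is the gradient in $Y_j$. The function $\Psi$ may depend on auxiliary random numbers, which are frozen with the paths.

Our benchmark is the two-pass method with each path left out of its own seed,
\[
U=\frac1{N(N-1)}\sum_{j\ne l}J_j^TY_l=\nabla_x\Psi_U,\qquad \Psi_U=\frac1{N(N-1)}\sum_{j<l}Y_j\cdot Y_l,
\]
see e.g.\ \cite{PS}. Its variance, summed over coordinates, is $N^{-1}\Var\big(J^TEY+(EJ)^TY\big)+O(N^{-2})$ \cite{Hoeffding}. We define the \emph{excess} of $T$ as $\Ex(T)=E|T-U|^2$. If $T$ is unbiased in every model, then by Lemma \ref{halmos} below
\begin{equation}\label{pyth}
\Var T=\Var U+\Ex(T).
\end{equation}

In this paper we find the smallest possible order of the excess of a conservative algorithm. We fix $m\ge2$ and allow a fixed number $c\ge2$ of tapes in memory. The algorithm uses $F$ and $R$ as black boxes and may give extra sweeps to $a\le\gamma N$ paths, where $\gamma=\gamma(c)>0$ is small. The precise rules are in Section \ref{sec2}, and the answer as $N\to\infty$ is as follows.

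\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Conservative algorithms & Optimal order of the excess & Propositions\\
\hline\hline
Plain (outputs of $R$ are only added up) & $1/(a^2+N)$ & \ref{pA}, \ref{lA}\\
\hline
Fixed schedule of sweeps & $1/(a^2+N^{4/3})$ & \ref{pA}, \ref{pB}, \ref{lB}\\
\hline
Adaptive schedule, $a\ge2$ & $1/(aN+N^{3/2})$ & \ref{pC}, \ref{lC}\\
\hline
\end{tabular}
\end{center}

The upper bounds hold in every model and are attained by unbiased algorithms. The lower bounds hold in the worst case over one explicit family of models and do not assume unbiasedness. The two sides match up to constants, except that in the last row the upper bound has an extra factor $\log N$ when $a<\sqrt N$.

Thus the sweeps of the one-pass algorithms of \cite{BGG} suffice for a true gradient whose variance has the optimal leading term. For plain algorithms, a class that contains all three algorithms of \cite{BGG}, the same goal requires $a/\sqrt N\to\infty$. For general algorithms, $N^{2/3}$ replays planned in advance do not improve the exponent $4/3$, while two replays on average, chosen during the run, do.

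Several ingredients are borrowed. The first two constructions are weighted U-statistics \cite{Hoeffding,Blom} that linearize a quadratic functional at a pilot estimate, an idea familiar from \cite{BR}. The third combines the running mean of \cite{BGG} with dithered rounding \cite{Sch} and a smoothed Federer--Fleming projection \cite{FF}. The lower bounds use the divergence structure of the Jacobian determinant (see \cite{Ball}) and the integration by parts behind the van Trees inequality \cite{GillLevit}. We know of no earlier lower bound for conservative adjoint estimators.

Section \ref{sec2} describes the three constructions and their costs. Section \ref{sec3} presents the example and the lower bounds. All proofs are collected in Appendix \ref{proofs}.

\section{Computing a conservative gradient of $G$}\label{sec2}

An algorithm learns about the paths only by applying $F$ and $R$ at the current $x$. The paths receive their first forward sweeps in the order $1,\dots,N$, and at most $c$ tapes are stored at any moment. An \emph{ordinary} path gets one forward and one reverse sweep, after which its tape is erased and it is never run again. Before erasing the first tape of a path, the algorithm may instead \emph{mark} the path. A marked path may be replayed and swept any number of times. Seeds, decisions and the output may be arbitrary measurable functions of the earlier results and of auxiliary random numbers. Only sweeps and tapes are counted.

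The schedule is \emph{fixed} if the marked paths and the order of all sweeps are specified in advance, and \emph{adaptive} if they may depend on the run. An algorithm is \emph{plain} if its schedule is fixed, its seeds do not depend on outputs of $R$, and it returns the sum of the outputs of $R$.

We write $\bar Y_I$ and $\bar J_I$ for means over a set $I$ of paths. In this section the implied constants depend only on $m$, $n$ and the second moments of the model.

\subsection{First approach}

The first approach replays a small pilot sample $I=\{1,\dots,a\}$, where $2\le a\le N/2$. Put
\[
\Psi_A=\frac1N\,\bar Y_I\cdot\sum_{j>a}Y_j-\frac{N-2a}{Na(a-1)}\sum_{j<l\le a}Y_j\cdot Y_l .
\]

\begin{alg}\label{algA}
\begin{enumerate}
\item Apply $F$ to the pilot paths and mark them.
\item For each $j>a$ apply $F$, and then $R$ with the seed $\bar Y_I/N$.
\item For each $j\le a$ apply $F$ again, and then $R$ with the seed $\nabla_j\Psi_A$, which is now known. Return the sum of all outputs of $R$.
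\end{enumerate}
The cost is $(N+a)\Cost(F)+N\Cost(R)$.
\end{alg}

Without replays one can symmetrize Algorithm 2 of \cite{BGG}, taking $\Psi_0=\frac1{2(N-1)}\sum_{j\ge2}Y_{j-1}\cdot Y_j$. The seed $\nabla_j\Psi_0$ is known once path $j+1$ has been run, so two tapes suffice.

\begin{prop}\label{pA}
Algorithm \ref{algA} is plain, conservative and unbiased, and its excess is $O(a^{-2})$. The algorithm given by $\Psi_0$ has the same three properties, marks no path, and has excess $O(N^{-1})$.
\end{prop}

\subsection{Second approach}

The replays can be avoided if each pilot path is responsible for only one coordinate. The direction of its seed is then known at once, and the missing scalar factor can be applied at the end. Let $2\le b\le N/(2m)$. Split the first $mb$ paths into groups $I_1,\dots,I_m$ of size $b$, and let $B$ be the set of the remaining paths. Put
\[
\lambda_i=\frac1b\sum_{j\in I_i}Y_{ji},\qquad
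\Psi_B=\lambda\cdot\bar Y_B-\frac1{b(b-1)}\sum_{i=1}^m\ \sum_{j,l\in I_i,\ j<l}Y_{ji}Y_{li}.
\]

\begin{alg}\label{algB}
\begin{enumerate}
\item For each $j\in I_i$ apply $F$, and then $R$ with the $i$-th unit vector $e_i$ as the seed. Accumulate $\lambda_i$ and
\[
g_i=\sum_{j\in I_i}J_j^Te_i,\qquad \tilde g_i=\sum_{j\in I_i}Y_{ji}\,J_j^Te_i .
\]
\item For each $j\in B$ apply $F$, and then $R$ with the seed $\lambda$. Accumulate $\bar Y_B$ and $\bar J_B^T\lambda$.
\item Return
\[
\nabla_x\Psi_B=\bar J_B^T\lambda+\sum_{i=1}^m\left(\frac{(\bar Y_B)_i}{b}\,g_i-\frac{b\lambda_ig_i-\tilde g_i}{b(b-1)}\right).
\]
\end{enumerate}
The cost is $N(\Cost(F)+\Cost(R))$. The algorithm stores one tape and $O(mn)$ numbers.
\end{alg}

\begin{prop}\label{pB}
Algorithm \ref{algB} is conservative and unbiased, has a fixed schedule, and marks no path. Its excess is $O(bN^{-2}+b^{-2})$, which is $O(N^{-4/3})$ for $b=\lceil N^{2/3}\rceil$ and large $N$.
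\end{prop}

\subsection{Third approach}

The running-mean estimator of \cite{BGG} ignores the derivative of its seeds. If the outputs are rounded by a smooth staircase before they enter the mean, then most paths contribute nothing to that derivative. Only the paths that land on the steep part of a step need further attention.

A \emph{rounding pair} consists of smooth maps $P,Q:\R^m\to\R^m$ such that $P-\id$ and $Q-\id$ are $\Z^m$-periodic with mean zero. A point $y$ is \emph{bad} if $Q'(y)\ne0$ and the $2m$ rows of the Jacobians $P'(y)$ and $Q'(y)$ span more than a line. Integrals and volumes below are taken over $[0,1]^m$.

\begin{lem}\label{round}
Let $m,N\ge2$ and $0<p\le1$. There are rounding pairs with $|Q-\id|=O(1)$ of the following two kinds.
\begin{enumerate}
\item[(i)] $P=\id$, $\int|Q'|^2=O(1/p)$, and the bad points have volume at most $mp$.
\item[(ii)] Provided that $1/p$ is an integer: $|P-\id|=O(p)$, $\int|P'-\id|^2=O(p\log N)$, $\int|Q'|^2=O(p^{-1}\log N)$, and the bad points have volume $O(N^{-2})$.
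\end{enumerate}
\end{lem}

Let $2\le a\le N$. To the paths $j\le a/2$ we assign the pair $P=Q=\id$. To a path $j>a/2$ we assign
\[
\text{pair (i) with } p_j=\min\Big(1,\frac a{4m\sqrt{jN}}\Big)\ \text{ if } a\ge\sqrt N,\qquad
\text{pair (ii) with } p_j=\frac1{\lceil\sqrt j\,\rceil}\ \text{ if } a<\sqrt N.
\]
Take independent uniform $u_j\in[0,1]^m$. Using the pair of path $j$, put $P_j=P(Y_j+u_j)-u_j$ and $Q_j=Q(Y_j+u_j)-u_j$, and let $P_j',Q_j'$ be their Jacobians in $Y_j$. Let $\bar Q_j$ be the mean of $Q_1,\dots,Q_j$, with $\bar Q_0=0$. Define
\[
\Psi_C=\frac1{N(N-1)}\sum_{l<j}Q_l\cdot Q_j+\frac1N\sum_{j=2}^N\bar Q_{j-1}\cdot(P_j-Q_j).
\]
Then $\nabla_j\Psi_C=\frac1N(P_j')^T\bar Q_{j-1}+(Q_j')^T\Gamma_j$, where $\Gamma_j$ is the partial gradient of this expression in $Q_j$. Only $\Gamma_j$ involves later paths.

\begin{alg}\label{algC}
\begin{enumerate}
\item For each $j$ apply $F$. If $Q_j'=0$, apply $R$ with the seed $\frac1N(P_j')^T\bar Q_{j-1}$. If $Y_j+u_j$ is bad, mark the path. In the remaining case the rows of $P_j'$ and $Q_j'$ span a line; apply $R$ with a unit vector of that line and store the result.
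\item After the last path, obtain $J_j^T\nabla_j\Psi_C$ from each stored result by scalar multiplication, and from each marked path by a replay. Return the sum over all paths.
\end{enumerate}
The cost is $N(\Cost(F)+\Cost(R))$, plus $\Cost(F)$ for each marked path. One tape suffices.
\end{alg}

\begin{prop}\label{pC}
Let $m\ge2$ and $2\le a\le N$, with $N$ large. Algorithm \ref{algC} is conservative and unbiased, and marks at most $a$ paths on average. Its excess is $O(1/(aN))$ if $a\ge\sqrt N$, and $O(N^{-3/2}\log N)$ if $a<\sqrt N$.
\end{prop}

The function $\Psi_C$ has large second derivatives near the steps. We use it to locate the limit of what is possible, and regard Algorithms \ref{algA} and \ref{algB} as the candidates for practical use.

\subsection{Running paths in parallel}

In \cite{GL,BGG} the sweeps are vectorized so that they process $c$ paths at once. Such a computation stores $c$ tapes and obeys our rules, so the lower bounds below apply to it. Within each step of Algorithms \ref{algA} and \ref{algB} no seed depends on another path's sweep in that step, so both algorithms vectorize in the same way as the two-pass method.

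\section{Lower bounds}\label{sec3}

\subsection{The example}

It suffices to treat $m=2$ and $n=1$, since further outputs can be set to zero and further parameters left unused. For an angle $h$ let $\mu=(\cos h,\sin h)$ and $\nu=\mu^\perp$, where $(v_1,v_2)^\perp=(-v_2,v_1)$. Let $C=0$ and
\begin{equation}\label{example}
y(x,w)=\mu+Z+x(\nu+\xi),\qquad\text{so that}\quad Y=\mu+Z,\quad J=\nu+\xi\quad\text{at }x=0.
\end{equation}
The two coordinates of $Z$ have the logistic density $e^{-t}/(1+e^{-t})^2$, those of $\xi$ are standard normal, and all four are independent. Let $\bar\Ex$ denote the excess of an algorithm in this model, averaged over uniform $h\in[0,2\pi)$. For some $h$ the excess is at least $\bar\Ex$.

For every $c\ge1$ there is $\gamma=\gamma(c)>0$ such that the next three propositions hold for algorithms with at most $c$ tapes, all $N\ge1/\gamma$ and all $0\le a\le\gamma N$.

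\begin{prop}\label{lA}
A plain conservative algorithm that marks at most $a$ paths has $\bar\Ex\ge\gamma/(a^2+N)$.
\end{prop}

\begin{prop}\label{lB}
A conservative algorithm with a fixed schedule that marks at most $a$ paths has $\bar\Ex\ge\gamma/(a^2+N^{4/3})$.
\end{prop}

\begin{prop}\label{lC}
A conservative algorithm with an adaptive schedule that marks at most $a$ paths on average in each model \eqref{example} has $\bar\Ex\ge\gamma/(aN+N^{3/2})$.
\end{prop}

\subsection{Comparison}

Informally, the exponent $4/3$ arises as follows. Take $a=0$ and let the excess be $\Delta/N^2$. The seeds must then point almost along $\mu$, with total squared angular error $O(\Delta)$, and their mean direction estimates $h$ to within $O(\Delta/N+N^{-1/2})$. However, \eqref{cons} forces later seeds to depend on $Y_j$ only through functions whose gradients are parallel to the seed of path $j$. Together these functions carry only $O(\Delta)$ units of Fisher information about $h$. So $\Delta/N+N^{-1/2}$ is at least of order $\Delta^{-1/2}$, and $\Delta$ is at least of order $N^{2/3}$. This argument needs the gradients to be parallel everywhere. Algorithm \ref{algC} escapes it on a set of very small probability.

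The bounds of Propositions \ref{lA} and \ref{lB} fail without \eqref{cons}. Split the paths into consecutive blocks $B_1,\dots,B_4$, with $|B_1|=|B_4|=\lceil\sqrt N\rceil$ and $|B_2|,|B_3|$ differing by at most one. The estimator
\[
\tfrac12\bar J_{B_2}^T\bar Y_{B_1}+\bar J_{B_3}^T\big(\bar Y_{B_2}-\tfrac12\bar Y_{B_1}\big)+\tfrac12\bar J_{B_4}^T\big(\bar Y_{B_3}-\bar Y_{B_2}\big)
\]
is plain and marks no path, and its excess is $O(N^{-3/2})$ by Lemma \ref{weights}.

We have not determined whether the logarithm in Proposition \ref{pC} is necessary, nor the best dependence of the constants on $m$ and $c$. Our results concern the gradient at a given $x$, and we have not tested the algorithms inside an optimizer.

\appendix

\section{Proofs of the Propositions}\label{proofs}

We start with two standard facts, going back to Halmos \cite{Halmos} and Hoeffding \cite{Hoeffding}. For a real function $f$ write $f_j=f(Y_j,J_j)$.

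\begin{lem}\label{halmos}
If $T$ is unbiased in every model, then \eqref{pyth} holds.
\end{lem}

\begin{proof}
We may assume that $T$ is square integrable. Let $f,g$ be bounded with mean zero. For small $s,t$, multiplying the law of $(Y,J)$ by $1+sf+tg$ gives another model, so $E[(T-U)\prod_j(1+sf_j+tg_j)]=0$. Comparing coefficients shows that $T-U$ is orthogonal to $1$, $\sum_jf_j$ and $\sum_{j\ne l}f_jg_l$. By density this extends to centred $f,g\in L^2$. Each coordinate of $U$ is a linear combination of such terms.
\end{proof}

\begin{lem}\label{weights}
Let $K$ be an $N\times N$ matrix with zero diagonal and entries summing to $1$, with row sums $K_{j\bullet}$ and column sums $K_{\bullet l}$. For $f,g\in L^2$, the variable $\sum_{j\ne l}\big(K_{jl}-\frac1{N(N-1)}\big)f_jg_l$ has mean zero and second moment at most
\[
2\,Ef^2\,Eg^2\Big(\sum_j\big(K_{j\bullet}-\tfrac1N\big)^2+\sum_l\big(K_{\bullet l}-\tfrac1N\big)^2+\sum_{j,l}K_{jl}^2\Big).
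\]
\end{lem}

\begin{proof}
With $\tilde f=f-Ef$ and $\tilde g=g-Eg$, the variable equals
\[
Eg\sum_j\big(K_{j\bullet}-\tfrac1N\big)\tilde f_j+Ef\sum_l\big(K_{\bullet l}-\tfrac1N\big)\tilde g_l+\sum_{j\ne l}\big(K_{jl}-\tfrac1{N(N-1)}\big)\tilde f_j\tilde g_l .
\]
Terms with different sets of indices are orthogonal, and each set occurs twice. Subtracting the mean of the off-diagonal entries does not increase the sum of their squares.
\end{proof}

\subsection{Proof of Proposition \ref{pA}}

Both algorithms are plain and conservative by construction. Their outputs have the form $\sum K_{jl}J_j^TY_l$ with $K$ symmetric, so Lemma \ref{weights} applies to each output and each parameter.

For $\Psi_A$ the entry $K_{jl}$ is $\frac1{aN}$ if exactly one of $j,l$ lies in $I$, and $-\frac{N-2a}{Na(a-1)}$ if $j\ne l$ both do. The other entries vanish. Every row sum is $1/N$, and $\sum K_{jl}^2\le\frac2{aN}+\frac1{a(a-1)}\le3a^{-2}$. For $\Psi_0$ there are $2(N-1)$ nonzero entries, at most two per row, all equal to $\frac1{2(N-1)}$. The three sums in Lemma \ref{weights} are then $O(1/N)$. \qed

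\subsection{Proof of Proposition \ref{pB}}

Only the bias and the excess need proof. We apply Lemma \ref{weights} separately to each output $i$. Its symmetric matrix has the entries $\frac1{b|B|}$ between $I_i$ and $B$, the off-diagonal entries $-\frac1{b(b-1)}$ inside $I_i$, and zeros elsewhere. The row sums are $1/|B|$ on $B$ and $0$ outside $B$. So the entries sum to $1$, and
\[
\sum_j\big(K_{j\bullet}-\tfrac1N\big)^2=\frac1{|B|}-\frac1N\le\frac{2mb}{N^2},\qquad
\sum_{j,l}K_{jl}^2=\frac2{b|B|}+\frac1{b(b-1)}\le\frac4{b^2}.
\]
The proposition follows. \qed

\subsection{Proof of Proposition \ref{pC}}

\begin{proof}[Proof of Lemma \ref{round}]
We may ignore the condition of mean zero, since subtracting the means at the end changes no derivative and at most doubles the uniform bounds. Fix a smooth nondecreasing $H$ with $H(t)=\pm\frac12$ for $\pm t\ge1$. For $0<\rho\le\frac14$ let
\[
q(t,\rho)=k+H\big((t-k)/\rho\big),\qquad k\text{ an integer nearest to }t .
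\]
This function is smooth and $|q-t|\le1$. Both its partial derivatives are $O(1/\rho)$, and they vanish when $\dist(t,\Z)\ge\rho$. The map $Q^0(y)=(q(y_i,p/4))_{i\le m}$ gives (i).

For (ii), let $D(y)$ be the second smallest of the numbers $\dist(y_i,\Z)$. It is $1$-Lipschitz, and $\{D\le t\}$ has volume $O(t^2)$. Mollify it to a smooth periodic $1$-Lipschitz function $\tilde D$ with $|\tilde D-D|\le1/N$. Put
\[
\rho(y)=\tfrac18\big(\tilde D(y)+2/N\big)\in\big(0,\tfrac14\big],\qquad \Pi(y)=\big(q(y_i,\rho(y))\big)_{i\le m}.
\]
Then $|\Pi'|=O(1/(D+1/N))$, so $\int|\Pi'|^2=O(\log N)$. If two rows of $\Pi'(y)$ are nonzero, then $D<\rho\le\frac18(D+3/N)$, and hence $D<1/N$. Thus $\Pi'$ has rank at most one outside a set of volume $O(N^{-2})$.

Let $W$ be the union of the hyperplanes $y_i\in\Z$. Take a smooth periodic $\chi$ with values in $[0,1]$, equal to $1$ within distance $3p$ of $W$ and to $0$ beyond distance $4p$, with $|\nabla\chi|=O(1/p)$. Define
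\[
P(y)=y+\chi(y)\big(p\,\Pi(y/p)-y\big),\qquad Q=Q^0\circ P .
\]
Periodicity holds because $1/p$ is an integer, and $P$ moves each coordinate by at most $p$. The $4p$-neighbourhood of $W$ is a union of cubes of the grid $p\Z^m$ and has volume at most $8mp$. On it $|P'-\id|\le O(1)+|\Pi'(y/p)|$, and outside it $P=\id$. Hence $\int|P'-\id|^2=O(p\log N)$.

If $Q'(y)\ne0$, then $P(y)$ is within $p/4$ of $W$, so $y$ is within $2p$ of $W$. There $P'(y)=\Pi'(y/p)$, and $Q'(y)$ is obtained by multiplying the rows of this matrix by numbers of size $O(1/p)$. This gives $\int|Q'|^2=O(p^{-1}\log N)$. It also shows that $y$ can be bad only if $\Pi'(y/p)$ has rank at least two.
\end{proof}

Algorithm \ref{algC} is conservative by construction. Given $(Y_j,J_j)$, the point $Y_j+u_j$ is uniform modulo $\Z^m$. So the expected number of marked paths is at most $a/2+m\sum p_j\le a$ in case (i), and at most $a/2+O(1/N)\le a$ in case (ii).

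Fix a parameter $x_k$ and denote the derivative in $x_k$ by a dot. Put $\varepsilon_j=Q_j-Y_j$ and $\zeta_j=P_j-Y_j$, and let $\ell=1$ in case (i) and $\ell=\log N$ in case (ii). The variables $\varepsilon_j,\dot\varepsilon_j,\zeta_j,\dot\zeta_j$ vanish for $j\le a/2$. They all have mean zero, because derivatives of periodic functions have mean zero. For $j>a/2$, Lemma \ref{round} gives
\[
|\varepsilon_j|=O(1),\qquad E|\dot\varepsilon_j|^2=O(\ell/p_j),\qquad|\zeta_j|=O(p_j),\qquad E|\dot\zeta_j|^2=O(\ell p_j).
\]
Let $\beta_{lj}=\frac1{N(N-1)}-\frac1{N(j-1)}$ for $l<j$, and $\beta_{lj}=\frac1{N(N-1)}$ for $l>j$. Expanding $\Psi_C$ gives
\begin{equation}\label{diff}
\Psi_C-\Psi_U=\sum_{l\ne j}\beta_{lj}\,Y_l\cdot\varepsilon_j+\sum_{l<j}\beta_{lj}\,\varepsilon_l\cdot\varepsilon_j+\frac1N\sum_{j\ge2}\bar Q_{j-1}\cdot\zeta_j .
\end{equation}
We have $|\beta_{lj}|\le2/(N\max(l,j))$, and $\sum_{l:\,l\ne j}\beta_{lj}=0$ for $j\ge2$, while $\varepsilon_1=0$. So after differentiating \eqref{diff} we may replace $Y_l$ and $\dot Y_l$ in the first sum by their centred versions.

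The derivative of the first two sums then consists of products of two independent centred factors. The contributions of different pairs $l<j$ are orthogonal. Such a contribution vanishes if $j\le a/2$. Otherwise its second moment is $O(\ell/(N^2j^2p_j))$, because $p_j$ is nonincreasing.

The third sum is absent in case (i). In case (ii) its derivative is a sum of martingale differences. Since $E|\bar Q_{j-1}|^2=O(1)$ and $E|\dot{\bar Q}_{j-1}|^2=O(\ell/p_j)$, their second moments are $O(\ell p_j/N^2)$.

Therefore the output minus $U$ has mean zero, and the excess is
\[
O\Big(\frac1{N^2}\sum_{j>a/2}\frac1{jp_j}\Big)\ \text{ in case (i)},\qquad
O\Big(\frac{\log N}{N^2}\sum_{j>a/2}\Big(\frac1{jp_j}+p_j\Big)\Big)\ \text{ in case (ii)}.
\]
The first sum is at most $\sum_{j>a/2}\big(\frac1j+\frac{4m\sqrt N}{a\sqrt j}\big)=O(N/a)$, and the second is $O(\sqrt N)$. \qed

\subsection{Preparation for the lower bounds}

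From now on $h$ is uniform, $E$ includes the average over $h$, and $\|\cdot\|$ is the $L^2$ norm. Implied constants depend only on $c$. We may assume $\bar\Ex<\infty$. Put
\[
v_j=N\nabla_j\Psi,\qquad r_j=v_j-\mu,\qquad\bar v=\frac1N\sum_jv_j,\qquad\Delta=2N^2\bar\Ex+28 .
\]
Let $\bar Y$ be the mean of all the $Y_l$, and $\bar Y_{-j}$ the mean of those with $l\ne j$. Then $T-U=\frac1N\sum_j(\nu+\xi_j)\cdot(v_j-\bar Y_{-j})$. The $\xi_j$ are independent of everything else in this expression, so
\[
\bar\Ex=\|\nu\cdot(\bar v-\bar Y)\|^2+N^{-2}\sum_j\|v_j-\bar Y_{-j}\|^2 .
\]
The logistic variance is $\pi^2/3$, which gives $\sum_j\|\bar Y_{-j}-\mu\|^2\le14$. Hence
\begin{equation}\label{basic}
\sum_j\|r_j\|^2\le\Delta,\qquad\|\nu\cdot(\bar v-\bar Y)\|\le\sqrt\Delta/N .
\end{equation}
In the three settings we shall show, for small $a/N$ and large $N$, that $\Delta$ is at least a positive constant times
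\begin{equation}\label{goal}
\frac{N^2}{a^2+N},\qquad\frac{N^2}{(a+N^{2/3})^2},\qquad\frac N{a+\sqrt N}
\end{equation}
respectively. For small enough $\gamma$ each bound forces $\Delta\ge56$. Then $\bar\Ex\ge\Delta/(4N^2)$, and the propositions follow.

\emph{Seeds and gradients.} Suppose that, on some input, path $j$ is ordinary and gets the seed $\lambda_j$. Adding to $J_j$ a vector orthogonal to $\lambda_j$ changes nothing that the algorithm sees, so it cannot change \eqref{cons}. Thus
\begin{equation}\label{line}
v_j\in\R\lambda_j .
\end{equation}
Moreover, whenever $v_j=t(\mu\cos\alpha+\nu\sin\alpha)$ for a real $t$, we have $|r_j|^2=(t-\cos\alpha)^2+\sin^2\alpha$, and so
\begin{equation}\label{angle}
|\sin\alpha|\le|r_j|,\qquad|\nu\cdot v_j-\sin\alpha\cos\alpha|\le|\sin\alpha|\,|r_j| .
\end{equation}

\begin{lem}\label{jac}
Let $\phi$ be a positive $C^1$ probability density on $\R^2$ for which $s=-\nabla\log\phi$ is bounded. Let $\mathcal S$ be a family of $C^1$ functions whose gradients at each point span at most a line. Suppose that $g\in\mathcal S$ satisfies $\int|\nabla g|\phi<\infty$, and that $f$ is bounded and measurable for the $\sigma$-algebra generated by $\mathcal S$. Then
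\[
\int_{\R^2} f\,\big((\nabla g)^\perp\cdot s\big)\,\phi=0 .
\]
\end{lem}

\begin{proof}
The continuous field $(\nabla g)^\perp$ has zero distributional divergence, so $\int(\nabla g)^\perp\cdot\nabla\psi=0$ for all $\psi\in C^1_c$. First let $f$ be a bounded $C^1$ function of finitely many members of $\mathcal S$. Then $(\nabla g)^\perp\cdot\nabla f=0$. Take $\psi(y)=f(y)\phi(y)\chi(y/t)$, where $\chi\in C_c^1$ equals $1$ near the origin. Letting $t\to\infty$ gives the claim by dominated convergence. These functions $f$ form an algebra that contains the constants and generates the $\sigma$-algebra, so the monotone class theorem completes the proof.
\end{proof}

\emph{A symmetric matrix.} Let $s_j=(\tanh(Z_{j1}/2),\tanh(Z_{j2}/2))$, which is minus the gradient of the log-density of $Y_j$, and let $\sigma_j=\nu\cdot s_j$. Given $h$, the $\sigma_j$ are independent and centred, with second moments at most $1$, and $E[(\nu\cdot Y_j)\sigma_j]=1$. Define
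\[
K_{jk}=\frac1NE[(\nu\cdot v_j)\,\sigma_k].
\]
This matrix is symmetric. To see this, condition on $h$, on the auxiliary random numbers, and on all coordinates of $Y_1,\dots,Y_N$ in the basis $\mu,\nu$ except $\nu\cdot Y_j$ and $\nu\cdot Y_k$. Then apply Lemma \ref{jac} with $f=1$ and $g=\Psi$.

Next, $\nu\cdot v_j=\nu\cdot r_j$ and $K_{\bullet k}-\frac1N=E[\nu\cdot(\bar v-\bar Y)\,\sigma_k]$. Bessel's inequality, \eqref{basic} and the Cauchy--Schwarz inequality give
\begin{equation}\label{bessel}
\sum_{j,k}K_{jk}^2\le\frac\Delta{N^2},\qquad\sum_k\Big|K_{\bullet k}-\frac1N\Big|\le\sqrt{\frac\Delta N}.
\end{equation}

\emph{Fixed schedules.} For an ordinary path $j$, let $d(j)\ge j$ be the number of paths that have been run forward when $j$ gets its reverse sweep. For ordinary $j,k$ write $j\sim k$ if the intervals $[j,d(j)]$ and $[k,d(k)]$ meet; in particular $j\sim j$. Each point lies in at most $c$ of these intervals. So there are at most $2cN$ ordered pairs $j\sim k$. Greedy colouring from left to right splits the intervals into $c$ families, each consisting of disjoint intervals.

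\subsection{Proof of Proposition \ref{lA}}

In a plain algorithm, $\nabla_j\Psi$ equals the seed of an ordinary path $j$. It does not depend on $Y_k$ for $k>d(j)$, so $K_{jk}=0$ for such $k$. By symmetry, $K_{jk}=0$ for ordinary $j,k$ unless $j\sim k$. Let $M$ be the set of marked paths. Using symmetry once more,
\[
\sum_{k\notin M}K_{\bullet k}-\sum_{k\in M}K_{\bullet k}=\sum_{j\sim k}K_{jk}-\sum_{j,k\in M}K_{jk}.
\]
By \eqref{bessel}, the left side is at least $1-2a/N-\sqrt{\Delta/N}$, and the right side is at most $\sqrt{(2cN+a^2)\Delta}/N$. For $a\le N/4$ this gives the first bound in \eqref{goal}. \qed

\subsection{Proof of Proposition \ref{lB}}

Fix the auxiliary random numbers at a value for which the averaged excess is at most $\bar\Ex$. Then \eqref{basic} still holds. Put $b=a+N^{2/3}$ and suppose that, for some $\epsilon\in(0,1)$,
\begin{equation}\label{assume}
b\le\epsilon N\qquad\text{and}\qquad\Delta\le\epsilon N^2/b^2 .
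\end{equation}
We show that this is impossible when $\epsilon=\epsilon(c)$ is small, which gives the second bound in \eqref{goal}. Note that $\Delta\le\epsilon b$, because $b^3\ge N^2$.

\emph{Step 1: the directions of the seeds.} Let $k$ be ordinary. Apply \eqref{line} to inputs in which all the $J_l$ vanish. It shows that the vectors $\nabla_k\Psi(Y_1,\dots,Y_{d(k)},y')$, where $y'$ ranges over all values of the remaining arguments, span at most a line. Enumerate the rational $y'$, and let $\theta_k\in[0,\pi)$ be the direction of the first nonzero such vector, or $0$ if there is none.

Then $\theta_k$ is a Borel function of $Y_1,\dots,Y_{d(k)}$ that does not involve $h$. By continuity, $v_k$ lies on the line with direction $\theta_k$. So \eqref{angle} holds for $v_k$ with the angle $\alpha_k=\theta_k-h$.

\emph{Step 2: an orthogonality relation.} Let $j$ be ordinary, and fix $h$ and all $Y_l$ with $l\ne j$. Let $\mathcal S$ be the family of functions $Y_j\mapsto\Psi(Y_1,\dots,Y_{d(j)},y')$, indexed by $y'$. By Step 1 their gradients span at most a line at each point.

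If $k$ is ordinary and $k\not\sim j$, then $\theta_k$, as a function of $Y_j$, is measurable for the $\sigma$-algebra generated by $\mathcal S$. Indeed, if $d(k)<j$ it is constant. If $k>d(j)$, the partial derivatives that define it are pointwise limits of difference quotients formed from members of $\mathcal S$.

Let $\hat v_j=E[v_j\mid h,Y_1,\dots,Y_{d(j)}]$, and write
\[
\hat v_j^\perp\cdot s_j=\sigma_j+\eta_j,\qquad\eta_j=(\hat v_j-\mu)^\perp\cdot s_j,\qquad\|\eta_j\|\le\sqrt2\,\|r_j\| .
\]
Apply Lemma \ref{jac} with $g$ the member of $\mathcal S$ indexed by $y'$, and average $y'$ over the law of $(Y_l)_{l>d(j)}$ given $h$. The integrability hypothesis holds almost surely by \eqref{basic} and Fubini's theorem. For every bounded Borel function $\varphi$ of $h$ and of the $\theta_k$ with $k\not\sim j$, we obtain
\begin{equation}\label{orth}
E\big[\varphi\,(\sigma_j+\eta_j)\ \big|\ h,(Y_l)_{l\ne j}\big]=0 .
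\end{equation}

Taking $\varphi=1$ gives $E[\eta_j\mid h,(Y_l)_{l\ne j}]=0$. If $d(k)<j$, then $\eta_k$ does not depend on $Y_j$, so $E\eta_j\eta_k=0$. Hence the $\eta_j$ are orthogonal within each of the $c$ families of disjoint intervals. For any set $I$ of ordinary paths it follows that
\begin{equation}\label{info}
\Big\|\sum_{j\in I}\eta_j\Big\|^2\le2c\Delta .
\end{equation}

\emph{Step 3: the mean angle is small.} Let $L=N/b$, and let $I$ be the set of ordinary $k$ for which at most $L$ paths $j$ satisfy $j\sim k$. At most $a+2cN/L\le3cb$ paths lie outside $I$. Put
\[
\Lambda=\frac1N\sum_{k\in I}\sin\alpha_k\cos\alpha_k .
\]
By \eqref{angle}, $|\Lambda-\nu\cdot\bar v|\le\frac1N\sum_{k\in I}|r_k|^2+\frac1N\sum_{k\notin I}|r_k|$. Also $\|\nu\cdot\bar Y\|\le2/\sqrt N$. So \eqref{basic} and \eqref{assume} give
\begin{equation}\label{small}
E|\Lambda|\le\frac2{\sqrt N}+\frac{\sqrt\Delta+\Delta+\sqrt{3cb\Delta}}N=O\big(\sqrt{\epsilon/b}\,\big).
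\end{equation}
Differentiating in $h$ with $Y_1,\dots,Y_N$ held fixed gives $\partial_h\Lambda=-\frac1N\sum_{k\in I}(1-2\sin^2\alpha_k)$. Hence
\begin{equation}\label{slope}
E|1+\partial_h\Lambda|\le(3cb+2\Delta)/N=O(\epsilon).
\end{equation}

\emph{Step 4: two estimates of one expectation.} Let $\kappa=\epsilon^{1/4}/\sqrt b$ and $f(t)=\kappa\sin(t/\kappa)$. Then $|f|\le\kappa$, $|f'|\le1$ and $f'(t)\ge1-|t|/\kappa$. The derivative in $h$ of the log-density of $(Y_1,\dots,Y_N)$ is $\sum_j\sigma_j$. Integrating by parts in $h$ over the circle, and using \eqref{small} and \eqref{slope}, we get
\begin{equation}\label{vt}
E\Big[f(\Lambda)\sum_j\sigma_j\Big]=-E[f'(\Lambda)\,\partial_h\Lambda]\ge1-\frac{E|\Lambda|}\kappa-E|1+\partial_h\Lambda|\ge1-O(\epsilon^{1/4}).
\end{equation}

To bound the same expectation from above, write
\[
\sum_j\sigma_j=\sum_{j\notin I}\sigma_j-\sum_{j\in I}\eta_j+\sum_{j\in I}(\sigma_j+\eta_j).
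\]
By \eqref{info}, the first two sums contribute at most $\kappa(\sqrt{3cb}+\sqrt{2c\Delta})=O(\epsilon^{1/4})$.

For $j\in I$, let $\Lambda_j$ be $\Lambda$ with the terms $k\sim j$ removed. By \eqref{orth}, $E[f(\Lambda_j)(\sigma_j+\eta_j)]=0$. By \eqref{angle}, $|f(\Lambda)-f(\Lambda_j)|\le\frac1N\sum_{k\in I,\,k\sim j}|r_k|$. So the third sum contributes at most
\[
\frac1N\sum_{j,k\in I,\ j\sim k}\|r_k\|\big(1+\sqrt2\,\|r_j\|\big)\le\frac{\sqrt{2cN\cdot L\Delta}+\sqrt2\,L\Delta}N=O(\sqrt\epsilon).
\]
Here we used that there are at most $2cN$ pairs, that each member of $I$ has at most $L$ partners, and that $L\Delta\le\epsilon N$.

The left side of \eqref{vt} is therefore $O(\epsilon^{1/4})$, which contradicts \eqref{vt} for small $\epsilon$. \qed

\subsection{Proof of Proposition \ref{lC}}

Let $L=\lceil\sqrt N\rceil$. For $j<N-L$, let $\mathcal F_j$ be generated by $h$, the auxiliary random numbers, and the $(Y_l,J_l)$ with $l\le j+L$. Let $\Omega_j\in\mathcal F_j$ be the event that path $j$ has been swept and erased as an ordinary path before path $j+L+1$ is run.

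If $\Omega_j$ fails, then either $j$ is marked, or its tape is stored during the first forward sweeps of the paths $j+1,\dots,j+L$. The latter can happen for at most $cN/L$ paths. So the probabilities of the complements of the $\Omega_j$ sum to at most $a+c\sqrt N$.

On $\Omega_j$, let $\alpha_j$ be the angle from $\mu$ to the seed of path $j$, or $0$ if that seed vanishes, and put $\tau_j=|\sin\alpha_j|$. Outside $\Omega_j$ put $\alpha_j=0$ and $\tau_j=1$. Both variables are $\mathcal F_j$-measurable. By \eqref{line}, \eqref{angle} and \eqref{basic},
\[
|\nu\cdot v_j-\sin\alpha_j\cos\alpha_j|\le\tau_j|r_j|,\qquad\sum_j\|\tau_j\|^2\le a+c\sqrt N+\Delta .
\]
Given $\mathcal F_j$, the sum $S_j=\sum_{k>j+L}\sigma_k$ has mean zero and second moment at most $N$. Therefore
\[
\sum_{k>j+L}K_{jk}=\frac1NE\big[(\nu\cdot v_j-\sin\alpha_j\cos\alpha_j)\,S_j\big]\le\frac{\|r_j\|\,\|\tau_jS_j\|}N\le\frac{\|r_j\|\,\|\tau_j\|}{\sqrt N}.
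\]
Summing over $j$ bounds the total of the entries with $k>j+L$. By symmetry, the entries with $j>k+L$ have the same total. At most $3LN$ entries remain. Combining this with both parts of \eqref{bessel},
\[
1-\sqrt{\frac\Delta N}\le\sum_{j,k}K_{jk}\le2\sqrt{\frac{\Delta(a+c\sqrt N+\Delta)}N}+\sqrt{\frac{3L\Delta}N}.
\]
If $\Delta\le\sqrt N$, this yields $N=O(\Delta(a+\sqrt N))$. If $\Delta>\sqrt N$, the same conclusion is immediate. This is the third bound in \eqref{goal}. \qed

\end{document}
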